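\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\eps\varepsilon
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathop{\mathbf E}\nolimits}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Complexity of dual universal access structures, and the limits of
linear schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The universal access structure is the hardest one with $n$ minimal qualified
sets, and its dual is the hardest one with $n$ maximal unqualified sets.
Bounds of Csirmaz place the complexity of both between $n/\log_2n$ and $n/e$
asymptotically. We prove that the complexity of the dual is
$(1+o(1))\,n/\log_2n$, where secrets may be long and size is measured by
entropy. The scheme is perfect and non-linear, and is based on dealing cards.
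For linear schemes, with secrets of any dimension over any finite field, the
optimum for both structures is $(1-1/\sqrt2+o(1))\,n$. For the universal
structure itself we also show that the best lower bound which follows from
the Shannon inequalities is $(1+o(1))\,n/\log_2n$, and that every perfect
scheme has a share of at least $0.207n-O(1)$ bits, however short the secret
is. The order of growth of its complexity over all schemes remains open.

\noindent{\bf Keywords:} secret sharing; complexity; non-linear scheme;
duality; entropy method; coded caching.

\noindent{\bf MSC numbers:} 94A62, 94A17, 05B35.
\end{abstract}

\section{Introduction}

An access structure can be given by listing either its minimal qualified sets
or its maximal unqualified sets. If the list has $n$ entries, then additive
sharing realizes the structure with shares at most $n$ times as large as the
secret; for the second kind of list this is the replicated scheme of Ito,
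Saito and Nishizeki \cite{isn}. How much of the factor $n$ is necessary? For
minimal qualified sets the worst case is the {\it universal} structure
$\U_n$, and for maximal unqualified sets it is the dual of $\U_n$, which we
denote by $\V_n$. We write $\sigma$ for the complexity of a structure, that
is, the best ratio of the largest share entropy to the entropy of the secret.
The same quantity for linear schemes is $\lambda$, and $\kappa$ is the best
lower bound on $\sigma$ implied by the Shannon inequalities. All schemes are
perfect, and logarithms are in base 2.

The cases $n\le4$ were studied in \cite{minimal34,minimal4}. For general $n$,
Csirmaz \cite{universal} proved
$$
  \frac n{1+\log n}\le\kappa(\U_n)\le\sigma(\U_n)\le\lambda(\U_n)
  \le\frac ne+O(1),
$$
and the same bounds hold for $\V_n$, as $\kappa$ and $\lambda$ are invariant
under duality. His earlier bound $\Omega(n/\log n)$ in terms of the number of
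{\it participants} \cite{large} was recently improved to $\Omega(n)$ by
Williamson \cite{williamson}, so one might expect the logarithm to be an
artifact here as well. For $\V_n$ it is not, and even the constant in the
lower bound is the right one. We prove
\begin{align}
 \sigma(\V_n)&=(1+o(1))\,\frac n{\log n},\label{eq:main}\\
 \kappa(\U_n)=\kappa(\V_n)&=(1+o(1))\,\frac n{\log n},\label{eq:kappa}\\
 \lambda(\U_n)=\lambda(\V_n)&=\Big(1-\frac1{\sqrt2}+o(1)\Big)\,n
   =(0.2928\ldots+o(1))\,n. \label{eq:lambda}
\end{align}
Thus, for sufficiently long secrets, every access structure with $n$ maximal
unqualified sets can be realized with complexity $(1+o(1))\,n/\log n$. This
is optimal in the worst case, and linear schemes miss the optimum by a factor
of order $\log n$. For other structures much larger lower bounds on linear
schemes are known, obtained by playing different characteristics against each
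other \cite{khazaei}. The characteristic has no role here.

The upper bound in (\ref{eq:main}) rests on the fact that one card from a
deck of $N$ carries $\log N$ bits, while an unordered set of cards, however
large, carries at most $N$ bits. Random deals have been used before for key
agreement, see \cite{fischer-wright}. The upper bound in (\ref{eq:lambda})
uses the coded caching method of Maddah-Ali and Niesen \cite{caching}. Like
the schemes of \cite{applebaum-arkis}, it needs very long secrets.

We do not determine $\sigma(\U_n)$. Complexity is not invariant under duality
\cite{kapre}, so (\ref{eq:main}) does not transfer to $\U_n$. By
(\ref{eq:kappa}) and (\ref{eq:lambda}), any further asymptotic progress on it
needs either a non-Shannon argument or a non-linear scheme. For secrets of
bounded length, however, we do find the order of growth: the optimal share
size for $\U_n$ over all schemes is $\Theta(n)$ bits.

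\section{Reduction}

This section fixes the definitions and identifies the two structures. A {\it
scheme} consists of jointly distributed finite random variables: a share
$x_p$ for each participant $p$, and a secret $s$ which is uniform on at least
two values. The shares of a qualified set determine $s$, and those of an
unqualified set are independent of $s$. The complexity of the scheme is
$\max_pH(x_p)/H(s)$, and $\sigma(\Gamma)$ is the infimum over all schemes for
$\Gamma$. A scheme is {\it linear} if the secret and the shares are linear
functions of a uniform random vector over a finite field. The secret may have
any dimension; such schemes are also called multi-linear. The infimum over
these schemes, and over all finite fields, is $\lambda(\Gamma)$.

Write $Ap$ for $A\cup\{p\}$. Consider the monotone submodular functions $f$
on sets of participants and the symbol $s$ such that $f(\emptyset)=0$, and
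$f(As)-f(A)$ is $0$ for qualified and $1$ for unqualified $A$. The minimum of
$\max_pf(p)$ over these functions is $\kappa(\Gamma)$. Entropy divided by
$H(s)$ is such a function, thus $\kappa\le\sigma\le\lambda$.

A set is qualified in the {\it dual} structure $\Gamma^\perp$ if its
complement is unqualified in $\Gamma$. We use the equalities
\begin{equation}\label{eq:duality}
  \lambda(\Gamma^\perp)=\lambda(\Gamma),\qquad
  \kappa(\Gamma^\perp)=\kappa(\Gamma),
\end{equation}
proved in \cite{jackson-martin} and \cite{polymatroids}, respectively.

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The participants of both $\U_n$ and
$\V_n$ are the $2^n-2$ non-empty proper subsets $S$ of $[n]$. We write $\bar
S=[n]\setminus S$. The minimal qualified sets of $\U_n$ are $A_i=\{S:i\in
S\}$ for $i\in[n]$. This is the normalized structure of \cite{universal},
where it is shown to have the same complexity as every other universal
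structure with $n$ minimal qualified sets. In $\V_n=\U_n^\perp$ a set of
participants is qualified exactly when it {\it covers} $[n]$. Its maximal
unqualified sets are $\{S:i\notin S\}$ for $i\in[n]$.

\begin{claim}\label{claim:reduction}
If $\Gamma$ has $n\ge2$ maximal unqualified sets, then
$\sigma(\Gamma)\le\sigma(\V_n)$ and $\lambda(\Gamma)\le\lambda(\V_n)$.
\end{claim}
\begin{proof}
Let these sets be $W_1,\dots,W_n$, and put $S(p)=\{i:p\notin W_i\}$. A set of
participants is qualified in $\Gamma$ if and only if their sets $S(p)$ cover
$[n]$. Take a scheme for $\V_n$, and give $p$ the share of $S(p)$. Give
nothing when $S(p)=\emptyset$, and the secret when $S(p)=[n]$. This realizes
$\Gamma$ and preserves linearity. The complexity does not increase, as every
scheme for $\V_n$ has complexity at least $1$.
\end{proof}

Both of our schemes for $\V_n$ have the following form. The dealer draws
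$w_1,\dots,w_n$, and the share of $S$ is a function of the $w_i$ with $i\in
S$. Let $w_{-i}$ denote all of these variables except $w_i$. An unqualified
set leaves some $i$ uncovered, so privacy follows once we know that
\begin{equation}\label{eq:privacy}
  \mbox{the secret is independent of $w_{-i}$ for every $i\in[n]$.}
\end{equation}

\section{Upper bound}

Fix $N>n$, and put $D=N-n+1$. The idea of the scheme is this. Deal $n$
distinct cards $z_1,\dots,z_n$ from a deck of $N$, and tell $S$ the {\it
unordered} set $\{z_i:i\in S\}$. This takes at most $N$ bits. A cover of
$[n]$ finds the set of all dealt cards by taking a union. For a coalition
which misses $i$, the card $z_i$ can be any of $D$ cards. So it should be
possible to extract a secret of about $\log D$ bits from the set of dealt
cards.

The difficulty is to make privacy exact. We first use many decks to make it
nearly exact at every point, then remove the remaining error. Other ways to
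obtain exact privacy from approximate data appear in \cite{kapre} and, as
reported there, in \cite{peng}; we use neither.

Take $\ell=q^2$ decks. A {\it hand} is a vector $z=(z^1,\dots,z^\ell)\in
[N]^\ell$, with one card from each deck. Two hands are {\it disjoint} if they
differ in every coordinate. A {\it box} is a product of $\ell$ subsets of
$[N]$, each of size $D$. There are at most $2^{N\ell}$ boxes. The hands
disjoint from $n-1$ given pairwise disjoint hands form a box.

\begin{lemma}\label{lemma:values}
Let $0<\eps<1$. For every $q\ge1$ there are a group $G=\mathbb F_2^m$,
functions $h_1,\dots,h_\ell:[N]\to G$, and elements $\rho_1,\dots,\rho_R\in
G$ with
$$
   m=\ell\log D+O(q),\qquad \log R=O(q),
$$
such that the following holds. If $B$ is a box and $(z,\nu)$ is uniform in
$B\times[R]$, then
$$
   v(z,\nu)=h_1(z^1)+\dots+h_\ell(z^\ell)+\rho_\nu
$$
takes each value in $G$ with probability between $(1-\eps)/|G|$ and
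$(1+\eps)/|G|$. The implied constants do not depend on $q$.
\end{lemma}
\begin{proof}
Let $m=\lfloor(\ell+q)\log D+Nq\rfloor+1$, so that
$$
    |G|^q>2^{N\ell}D^{\ell(q+1)}.
$$
We choose the $h_t$ by the argument of Zyablov and Pinsker \cite{zyablov} for
random linear codes. Identify a hand with its incidence vector in $\mathbb
F_2^{N\ell}$, and let $h:\mathbb F_2^{N\ell}\to G$ be a uniform random linear
map. On hands it has the form $h(z)=\sum_th_t(z^t)$. Given $q+1$ affinely
independent hands, $h$ is constant on them with probability $|G|^{-q}$. At
most $2^{N\ell}D^{\ell(q+1)}$ such tuples lie within a box, so we can fix $h$
which is constant on none of them. Then $h$ takes each value at most $2^q$
times on each box.

Put $L=2^q|G|/D^\ell$, and note that $\log L=O(q)$. Choose
$\rho_1,\dots,\rho_R$ uniformly and independently. For a fixed box $B$ and
$g\in G$ the $R$ numbers
$$
    |G|\cdot\Pr_{z\in B}\,[\,h(z)=g-\rho_\nu\,]
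$$
are independent, lie in $[0,L]$, and have mean $1$. We need their average to
be within $\eps$ of $1$. By Hoeffding's inequality this fails with
probability at most $2\exp(-2\eps^2R/L^2)$. There are at most $2^{N\ell+m}$
pairs $(B,g)$, thus for $R=\lceil L^2(N\ell+m+1)/\eps^2\rceil$ some choice
works for all of them.
\end{proof}

To remove the error $\eps$ we occasionally replace a hand by a {\it joker},
whose value is not restricted by the other hands. A correction at one
position must not spoil the others. For this reason we apply the same linear
operator at every position. The operator has negative entries, and the point
of the next lemma is that the result is a probability distribution anyway.

\begin{lemma}\label{lemma:jokers}
Let $0<\delta,\eps<1$ satisfy $3^n((1+\eps)^n-1)\le\delta^n$, and let $v:Y\to
G$ be a map between finite sets. Suppose the random vector $y\in Y^n$
satisfies
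$$
  \frac{1-\eps}{|G|}\le\Pr[\,v(y_i)=g\mid y_{-i}\,]\le\frac{1+\eps}{|G|}
$$
for all $i$, $g$, and all possible values of $y_{-i}$. Let $Y^*$ be $Y$
together with a new symbol $g^*$, a joker, for each $g\in G$, and put
$v(g^*)=g$. Then there is a random vector $w\in(Y^*)^n$ such that
\begin{itemize}
\item[\rm(a)] the non-joker coordinates of $w$ always agree with the
corresponding coordinates of some possible value of $y$;
\item[\rm(b)] each $w_i$ is a joker with probability $\delta/(1+\delta)$;
\item[\rm(c)] each $v(w_i)$ is uniform on $G$ and independent of $w_{-i}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $u,u'\in Y$ and $g\in G$ define
$$
  P(u,u')=\frac{\one[u=u']}{1+\delta},\qquad
  P(u,g^*)=\frac1{|G|}-\frac{\one[v(u)=g]}{1+\delta},
$$
and for $w\in(Y^*)^n$ let $\mu(w)=\E\prod_{i=1}^nP(y_i,w_i)$. For all $u\in
Y$ and $g\in G$ we have
$$
  \sum_{\omega\in Y^*:\,v(\omega)=g}P(u,\omega)=\frac1{|G|},\qquad
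  \sum_{\omega\in Y^*\setminus Y}P(u,\omega)=\frac\delta{1+\delta}.
$$
By the first identity $\mu$ has total mass $1$, and for fixed $w_{-i}$ the
mass of $\{v(w_i)=g\}$ does not depend on $g$. So if $\mu$ is non-negative,
then (c) holds, and (b) follows from the second identity.

Fix $w$, let $I$ be the set of its joker positions, and write $w_i=g_i^*$ for
$i\in I$. Let $\mathcal E$ be the event that $y_i=w_i$ for all $i\notin I$.
If $\mathcal E$ has probability zero, then $\mu(w)=0$, which gives (a).
Otherwise $\mu(w)$ is a positive multiple of
\begin{equation}\label{eq:expand}
  \E\Big[\prod_{i\in I}\big(1+\delta-|G|\cdot\one[v(y_i)=g_i]\big)
     \,\Big|\,\mathcal E\Big]
  =\sum_{J\subseteq I}(-1)^{|J|}(1+\delta)^{|I|-|J|}\,\pi_J,
\end{equation}
where $\pi_J=|G|^{|J|}\Pr[\,v(y_j)=g_j\mbox{ for all }j\in J\mid\mathcal E\,]$.
Reveal the values $v(y_j)$, $j\in J$, one by one. At the step of $j$ we
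condition on an event determined by $y_{-j}$, so the assumption gives
$(1-\eps)^n\le\pi_J\le(1+\eps)^n$. In particular
$|\pi_J-1|\le(1+\eps)^n-1$. If all $\pi_J$ were $1$, the sum in
(\ref{eq:expand}) would be $\delta^{|I|}\ge\delta^n$. The absolute values of
its coefficients add up to $(2+\delta)^{|I|}\le3^n$. Hence the sum is at
least $\delta^n-3^n((1+\eps)^n-1)\ge0$.
\end{proof}

\begin{theorem}\label{thm:cards}
For all integers $N>n\ge2$,
$$
    \sigma(\V_n)\le\frac N{\log(N-n+1)}.
$$
\end{theorem}
\begin{proof}
Fix $\delta$ and $\eps$ as in Lemma \ref{lemma:jokers}, and take $G$, $R$ and
$v$ from Lemma \ref{lemma:values}. Let $Y=[N]^\ell\times[R]$, and let $y$ be
uniform on those vectors in $Y^n$ whose hands are pairwise disjoint. Given
$y_{-i}$, the coordinate $y_i$ is uniform on $B\times[R]$ for a box $B$. Thus
Lemma \ref{lemma:jokers} applies. The dealer draws the vector $w$ it
provides, and the secret is
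$$
     s=v(w_1)+\dots+v(w_n)\in G.
$$
The {\it label} of position $i$ is $\nu_i$ if $w_i=(z_i,\nu_i)$, and is $w_i$
itself if $w_i$ is a joker. Participant $S$ receives the label of each $i\in
S$, and for each deck $t$ the unordered set
$$
    Z_t(S)=\{z_i^t: i\in S,\ w_i\mbox{ is not a joker}\}\subseteq[N].
$$

By (c) the secret is uniform on $G$ and satisfies (\ref{eq:privacy}). A cover
of $[n]$ knows all labels, and obtains each $Z_t([n])$ as a union. By (a) no
card of a deck is dealt twice, therefore
$$
  s=\sum_{t=1}^\ell\ \sum_{c\in Z_t([n])}h_t(c)
    \ +\sum_{i:\,w_i\in Y}\rho_{\nu_i}\ +\sum_{i:\,w_i\notin Y}v(w_i),
$$
and the cover can compute all three terms. So this is a perfect scheme for
$\V_n$.

By (b) a label has entropy at most $1+\log R+\delta m$. The complexity of the
scheme is thus at most
$$
    \frac{N\ell+n(1+\log R+\delta m)}m,
$$
which tends to $N/\log D+n\delta$ as $q\to\infty$. Finally let $\delta\to0$.
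\end{proof}

\section{Lower bound}

The matching lower bound is due to Csirmaz \cite{universal}, up to the
duality (\ref{eq:duality}). In $\V_n$ his argument, an application of the
independent sequence method \cite{tight,large}, takes only a few lines, and
we include it.

\begin{lemma}\label{lemma:sequence}
$\kappa(\V_n)\ge n/(1+\log n)$.
\end{lemma}
\begin{proof}
Let $f$ be as in the definition of $\kappa$, and let $k=\lfloor\log
n\rfloor+1$. For $1\le t\le k$ let $S_t$ be the set of those $j\in[n]$ whose
$t$-th binary digit is $1$. The set $X=\{S_1,\dots,S_k\}$ is qualified. Put
$B_i=\{\{1\},\dots,\{i\}\}$, with $B_0=\emptyset$.

Fix $i\in[n]$, and write $p=\{i\}$, $B=B_{i-1}$ and $A=X\cup B$. Let $C$
consist of $B$ and of those $S_t$ which do not contain $i$. Every $j>i$ has a
digit $1$ where $i$ has $0$, so $C$ covers exactly $[n]\setminus\{i\}$. Thus
$B\subseteq C\subseteq A$, the set $C$ is unqualified, and $Cp$ and $A$ are
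qualified. Submodularity and monotonicity give
\begin{align*}
  f(As)+f(Cps)&\ge f(Aps)+f(Cs),\\
  f(C)+f(Bp)&\ge f(Cp)+f(B).
\end{align*}
Their sum is $f(A)-f(B)\ge f(Ap)-f(Bp)+1$. Adding these inequalities for
$i=1,\dots,n$ we get $f(X)\ge n$, and so $f(S_t)\ge n/k$ for some $t$.
\end{proof}

\begin{theorem}\label{thm:main}
The largest complexity of an access structure with $n$ maximal unqualified
sets is
$$
   \sigma(\V_n)=\frac n{\log n}
      \Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).
$$
The same estimate holds for $\kappa(\U_n)=\kappa(\V_n)$.
\end{theorem}
\begin{proof}
By Claim \ref{claim:reduction} the largest complexity is $\sigma(\V_n)$.
Lemma \ref{lemma:sequence}, (\ref{eq:duality}) and Theorem \ref{thm:cards}
give
$$
  \frac n{1+\log n}\le\kappa(\U_n)=\kappa(\V_n)\le\sigma(\V_n)
  \le\frac N{\log(N-n+1)}.
$$
Take $N=n+\lceil n/\log n\rceil$.
\end{proof}

\section{Upper bound for linear schemes}

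From now on $a=1-1/\sqrt2$, which is a root of $2a^2-4a+1=0$. In the linear
scheme the secret is the sum of $n$ independent pieces. By
inclusion--exclusion it is enough that any participants can together compute
the sum of the pieces over their {\it intersection}. Essentially the whole
cost of this will fall on the two smallest of them. If these have sizes $xn$
and $yn$, then the first one will be responsible for a fraction $g(x,y)$ of
the sum. The next lemma divides the work.

\begin{lemma}\label{lemma:division}
There is a function $g:[0,1]^2\to[0,1]$, non-decreasing in its second
variable, such that for all $x$ and $y$
$$
   g(x,y)+g(y,x)\ge1,\qquad\mbox{and}\qquad\int_{1-x}^1g(x,y)\,dy\le a.
$$
\end{lemma}
\begin{proof}
Let
$$
 \gamma(x)=\begin{cases}
   1 & \mbox{if } 0\le x\le a,\\
   a/x & \mbox{if } a\le x\le 1/2,\\
   \frac12+\frac12\big(1-\frac a{1-x}\big)^2 & \mbox{if } 1/2\le x\le1-a,\\
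   1/2 & \mbox{if } 1-a\le x\le1.
 \end{cases}
$$
The two formulas at $x=1/2$ agree because $2a^2-4a+1=0$. Thus $\gamma$ is
continuous and non-increasing, with values in $[1/2,1]$. Put
$g(x,y)=\gamma(x)$ when $x\le y$, and $g(x,y)=1-\gamma(y)$ when $y<x$.
Monotonicity and the first inequality are immediate.

Denote the integral by $c(x)$. For $x\le1/2$ it is $x\gamma(x)=\min\{x,a\}$.
For $x\ge1/2$ it is $(1-x)\gamma(x)+\int_{1-x}^x(1-\gamma(y))\,dy$, so
$$
   c'(x)=(1-x)\gamma'(x)+2-2\gamma(x)-\gamma(1-x).
$$
If $1/2<x<1-a$, then with $u=a/(1-x)$ this equals $(u^2-u)+(2u-u^2)-u=0$. If
$x>1-a$, it equals $0+2-1-1=0$. Hence $c(x)=a$ on $[1/2,1]$.
\end{proof}

Now we define the scheme. Let $k\ge2$ be an integer, let $M=2^n-2$ be the
number of participants, and put $t=\lceil M/k\rceil$. In this section $C$
runs over the $t$-element sets of participants. In a finite field with at
least $nM$ elements choose pairwise different points $\alpha_{S,u}$, one for
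each participant $S$ and each $u\in[n]$. Choose also pairwise different
elements $\beta_1,\dots,\beta_n$.

For each $i\in[n]$ and each $C$ the dealer picks an independent uniform
polynomial $r_{i,C}$ of degree less than $n$. For $I\subseteq[n]$ write
$r_{I,C}=\sum_{i\in I}r_{i,C}$. The secret is the list of all polynomials
$r_{[n],C}$; it consists of $n\binom Mt$ field elements. A participant $S$ of
size $xn$ receives
\begin{itemize}
\item[(i)] the values $r_{i,C}(\alpha_{S,u})$ for all $i\in S$, all $C$, and
$u\le\lceil n/k\rceil$;
\item[(ii)] the polynomials $r_{i,C}$ for all $i\in S$ and all $C$ with $S\in
C$;
\item[(iii)] the values $\sum_{i\in S}\beta_i^{\,j-1}r_{i,C}(\alpha_{S,u})$
for all $C$, $1\le j\le|S|$, and $u\le\lceil n\,g(x,1-j/n)\rceil$;
\item[(iv)] for each set $Q$ of participants with $t\le|Q|\le t+k-2$, the
polynomial
$$
   \sum_{C\subseteq Q}r_{I(C),C},\qquad\mbox{where }\
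   I(C)=S\cap\bigcap_{T\in Q\setminus C}T.
$$
\end{itemize}
When $Q=C$, the set $I(C)$ is $S$. Parts (ii) and (iv) are the caches and the
broadcasts of \cite{caching}, in the versions where a user reads several
caches \cite{multiaccess} and asks for a linear combination of the files
\cite{retrieval}. Here, however, a participant may only cache pieces indexed
by its own elements. Part (iii) makes up for this restriction.

\begin{lemma}\label{lemma:intersection}
Let $A$ be a non-empty set of participants, and let $I$ be the intersection
of its members. The shares of $A$ determine $r_{I,C}$ for every $C$.
\end{lemma}
\begin{proof}
If $|A|=1$, use (iv) with $Q=C$. If $|A|\ge k$, then (i) gives at least $n$
values of $r_{i,C}$ for every $i\in I$, and these determine the polynomial.

Suppose $2\le|A|\le k-1$. Take any $S\in A$, and put $A'=A\setminus\{S\}$.
Let $xn$ be the size of $S$, and $yn$ the smallest size of a member of $A'$.
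We claim that $A$ knows $r_{I,C}(\alpha)$ for every $C$ whenever
$\alpha=\alpha_{S,u}$ with $u\le\lceil n\,g(x,y)\rceil$.

First let $C$ contain some $T\in A'$. In this case $A$ knows each of the
values $r_{i,C}(\alpha)$, $i\in S$. Indeed, for $i\in T$ they come from part
(ii) of the share of $T$. For $1\le j\le|S\setminus T|$ we have
$1-j/n\ge|T|/n\ge y$, so by the monotonicity of $g$ the share of $S$ contains
the $j$-th sum in (iii) at the point $\alpha$. These sums form a Vandermonde
system for the $|S\setminus T|$ missing values.

Next let $C$ be disjoint from $A'$. Evaluate at $\alpha$ the polynomial (iv)
of $S$ for $Q=C\cup A'$. The term of $C$ is $r_{I,C}(\alpha)$. Every other
$t$-element subset of $Q$ meets $A'$, so its term is known by the first case.
This proves the claim.

Apply the claim to the two smallest members of $A$, say of sizes $xn$ and
$yn$. It gives $r_{I,C}$ at $\lceil n\,g(x,y)\rceil+\lceil
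n\,g(y,x)\rceil\ge n$ different points, which is enough.
\end{proof}

\begin{theorem}\label{thm:linear-upper}
For all $n,k\ge2$ we have $\lambda(\V_n)\le an+2n/k+k^{k-1}+3$.
\end{theorem}
\begin{proof}
The scheme above is linear, and satisfies (\ref{eq:privacy}) with
$w_i=(r_{i,C})_C$. By inclusion--exclusion, $r_{[n],C}$ is a signed sum of
the polynomials $r_{I,C}$, where $I$ runs over the intersections of the
non-empty subfamilies of any given cover. So every cover recovers the secret
by Lemma \ref{lemma:intersection}.

Relative to the secret, part (i) has size at most $\lceil n/k\rceil\le
n/k+1$, and part (ii) has size at most $nt/M\le n/k+1$. By Lemma
\ref{lemma:division} the size of part (iii) is at most
$$
  \sum_{j=1}^{|S|}\Big(g\Big(x,1-\frac jn\Big)+\frac1n\Big)
  \le n\int_{1-x}^1g(x,y)\,dy+1\le an+1.
$$
As $\binom M{t+j}\le(M/t)^j\binom Mt\le k^j\binom Mt$, the size of part (iv)
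is at most $\sum_{j=0}^{k-2}k^j\le k^{k-1}$.
\end{proof}

A scheme over an extension field is also linear over the ground field, so the
theorem holds over every fixed finite field.

\section{Lower bound for linear schemes}

We now show that no linear scheme can avoid the division of work in Lemma
\ref{lemma:division}. A linear scheme for $\V_n$ is given by linear maps
$x_S$ on a vector space $E$, and a linear map $s$ from $E$ onto a space $V$
of dimension $d\ge1$. Its complexity is $\Lambda=\max_S\mathop{\rm
rank}(x_S)/d$. The common kernel of the maps $x_S$ of a qualified set is
mapped by $s$ to zero, and that of an unqualified set is mapped onto $V$. So
for each $i\in[n]$ there is a linear map $\tau_i:V\to E$ with
$$
   s\tau_i=\mathrm{id}_V,\qquad x_S\tau_i=0\ \mbox{ whenever } i\notin S.
$$
The same maps are behind the conversion of replicated shares in
\cite{conversion}. For $J\subseteq[n]$ let $E_J=\sum_{j\in J}\tau_j(V)$, and
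put
$$
   \Delta_S(i,J)=\dim x_S(E_{J\cup\{i\}})-\dim x_S(E_J).
$$
This is the codimension in $V$ of the subspace $\{v:x_S\tau_iv\in
x_S(E_J)\}$.

\begin{lemma}\label{lemma:pair}
If $i\in S$, then $\Delta_S(i,\emptyset)=d$. If the participants $S$ and $T$
cover $[n]$ and $i\in S\cap T$, then
$$
    \Delta_S(i,\bar T)+\Delta_T(i,\bar S)\ge d.
$$
\end{lemma}
\begin{proof}
The pair $\{S,\bar S\}$ is qualified, and $x_{\bar S}$ vanishes on $E_S$.
Therefore
\begin{equation}\label{eq:own}
   \xi\in E_S\ \mbox{ and }\ x_S\xi=0\quad\mbox{imply}\quad s\xi=0.
\end{equation}
In particular $x_S\tau_i$ is injective, which is the first statement.

Suppose the second statement fails. Then there are a non-zero $v\in V$ and
vectors $\xi\in E_{\bar T}$ and $\eta\in E_{\bar S}$ such that
$$
    x_S(\tau_iv-\xi)=0,\qquad x_T(\tau_iv-\eta)=0.
$$
Since $\bar T\cup\{i\}\subseteq S$, (\ref{eq:own}) gives $s\xi=v$. In the
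same way $s\eta=v$. As $x_S\eta=0$ and $x_T\xi=0$, both $x_S$ and $x_T$
vanish on $\tau_iv-\xi-\eta$. The pair $\{S,T\}$ is qualified, so $s$
vanishes on this vector too. But its image is $v-v-v\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{lemma:count}
For every integer $b$ with $(n-1)/2\le b\le n-1$,
$$
   \lambda(\V_n)\ge1+\frac1{2b}\bigg(b^2-\binom{2b-n+2}2\bigg).
$$
\end{lemma}
\begin{proof}
For $c\ge1$, $j\ge0$ and $c+j<n$, let $\delta(c,j)$ be the average of
$\Delta_S(i,J)/d$ over all $S$ of size $n-c$, all $J\subset S$ of size $j$,
and all $i\in S\setminus J$. Adding the elements of $S$ to $J$ one by one,
the increments $\Delta_S$ sum to $\dim x_S(E_S)\le\Lambda d$. Averaging over
$S$ and over the order of its elements yields
$$
    \sum_{j=0}^{n-c-1}\delta(c,j)\le\Lambda\qquad(1\le c\le n-1).
$$
By Lemma \ref{lemma:pair} we have $\delta(c,0)=1$. Averaging its second
statement over disjoint sets $\bar S$ and $\bar T$ of sizes $c$ and $j$, and
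over $i$ outside both, gives
$$
    \delta(c,j)+\delta(j,c)\ge1\qquad(c,j\ge1,\ c+j<n).
$$
Add these inequalities for all ordered pairs $(c,j)\in[b]^2$ with $c+j<n$.
The left hand sides sum to at most $2b(\Lambda-1)$, and the number of pairs
is $b^2-\binom{2b-n+2}2$.
\end{proof}

For $n=3$ and $n=4$ the lemma gives $3/2$ and $7/4$, the lower bounds known
from \cite{minimal34,minimal4}. For $n=100$ it gives $\lambda(\V_n)>29.8$
with $b=71$, while Theorem \ref{thm:cards} with $N=130$ gives
$\sigma(\V_n)<26.3$.

\begin{theorem}\label{thm:linear}
The largest value of $\lambda$ on structures with $n$ minimal qualified sets,
and also on structures with $n$ maximal unqualified sets, is
$$
  \lambda(\U_n)=\lambda(\V_n)=\Big(1-\frac1{\sqrt2}\Big)\,n
     +O\Big(\frac{n\log\log n}{\log n}\Big).
$$
\end{theorem}
\begin{proof}
The maximal unqualified sets of $\Gamma^\perp$ are the complements of the
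minimal qualified sets of $\Gamma$. So by Claim \ref{claim:reduction} and
(\ref{eq:duality}) both maxima equal $\lambda(\U_n)=\lambda(\V_n)$. For the
upper bound take $k=\lfloor\log n/(2\log\log n)\rfloor$ in Theorem
\ref{thm:linear-upper}; then $k^k\le\sqrt n$. For the lower bound take
$b=\lceil n/\sqrt2\,\rceil$ in Lemma \ref{lemma:count}, which gives
$\lambda(\V_n)\ge n-b/2-n^2/(4b)-O(1)=an-O(1)$.
\end{proof}

\section{Lower bound for short secrets}

Finally we return to arbitrary schemes for $\U_n$. By Theorem \ref{thm:main},
when the secret is one bit, the Shannon inequalities cannot show that a share
is longer than $(1+o(1))\,n/\log n$ bits. A cut-and-paste argument, of the
kind used in communication complexity, gives the right order. Any two
participants covering $[n]$ can change the secret by changing their own
shares only. We show that one of the two changes has to reveal much about who
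the other participant is.

\begin{theorem}\label{thm:bits}
In every scheme for $\U_n$ some share has entropy at least
$$
    \frac n2\log\frac43-O(1)=(0.2075\ldots)\,n-O(1)
$$
bits. Consequently, for secrets of bounded length, the optimal size of the
largest share is $\Theta(n)$ bits.
\end{theorem}
\begin{proof}
Suppose $n\ge3$, and let $H_0$ be the largest share entropy. For each $i$ fix
a function $\mathrm{Rec}_i$ on share vectors which depends only on the shares
in $A_i$ and returns the secret. On combinations of shares which do not occur
in the scheme it is defined arbitrarily.

Let $j=\lfloor n/3\rfloor$. Choose a uniform pair of participants $(S,T)$
such that $\bar S$ and $\bar T$ are disjoint and have size $j$. Independently
choose a uniform pair $(s,s')$ of different secrets. The participants other
than $S$ and $T$ form an unqualified set, so their shares have the same
distribution under $s$ as under $s'$. Given $S$, $T$, $s$ and $s'$, we can
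therefore draw a sharing $x$ of $s$ and a sharing $x'$ of $s'$, each with its
correct distribution, so that they agree outside $S$ and $T$. Then
$(x,s,s')$ is independent of $(S,T)$, and so is $(x',s,s')$.

Let $y$ be $x$ with the share $x_S$ replaced by $x'_S$. It is also $x'$ with
$x'_T$ replaced by $x_T$. Consider the disjoint sets
$$
   Q=\{i:\mathrm{Rec}_i(y)=s\},\qquad Q'=\{i:\mathrm{Rec}_i(y)=s'\}.
$$
If $i\notin T$, then $y$ agrees with $x'$ on $A_i$. Thus $\bar T\subseteq
Q'$, and similarly $\bar S\subseteq Q$. Write $\varphi(u)=\log\binom uj$.
Given $S$, $x$ and $s'$, the set $\bar T$ is a uniform $j$-element subset of
$S$. Together with $x'_S$ these data determine $Q'$. Hence
$$
  H_0\ge H(x'_S\mid S)\ge I(T;x'_S\mid S,x,s')
     \ge\varphi(n-j)-\E\varphi(|Q'|).
$$
Exchanging the roles of $(S,x,s)$ and $(T,x',s')$ gives
$H_0\ge\varphi(n-j)-\E\varphi(|Q|)$. The function $\varphi$ is increasing and
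concave for real $u\ge j$, and $|Q|+|Q'|\le n$. Averaging the two bounds we
get
\begin{align*}
  H_0&\ge\varphi(n-j)-\varphi(n/2)
      =\sum_{u=0}^{j-1}\log\frac{n-j-u}{n/2-u}\\
     &=n\int_0^{1/3}\log\frac{2/3-u}{1/2-u}\,du+O(1)
      =\frac n2\log\frac43+O(1).
\end{align*}
For the matching upper bound share the secret additively within each $A_i$,
independently for different $i$. Every share is then less than $n$ times as
long as the secret.
\end{proof}

\begin{thebibliography}{99}

\bibitem{applebaum-arkis}
B.~Applebaum and B.~Arkis, On the power of amortization in secret sharing:
$d$-uniform secret sharing and CDS with constant information rate,
{\it Proc.\ TCC 2018}.

\bibitem{tight}
C.~Blundo, A.~De Santis, R.~De Simone and U.~Vaccaro, Tight bounds on the
information rate of secret sharing schemes, {\it Des.\ Codes Cryptogr.} 11
(1997).

\bibitem{conversion}
R.~Cramer, I.~Damg{\aa}rd and Y.~Ishai, Share conversion, pseudorandom
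secret-sharing and applications to secure computation, {\it Proc.\ TCC 2005}.

\bibitem{large}
L.~Csirmaz, The size of a share must be large, {\it J.\ Cryptology} 10
(1997), 223--231.

\bibitem{universal}
L.~Csirmaz, Complexity of universal access structures, arXiv:1908.05021.

\bibitem{fischer-wright}
M.~J.~Fischer and R.~N.~Wright, Bounds on secret key exchange using a random
deal of cards, {\it J.\ Cryptology} 9 (1996), 71--99.

\bibitem{isn}
M.~Ito, A.~Saito and T.~Nishizeki, Secret sharing scheme realizing general
access structure, {\it Proc.\ IEEE Globecom 1987}, 99--102.

\bibitem{jackson-martin}
W.-A.~Jackson and K.~M.~Martin, Geometric secret sharing schemes and their
duals, {\it Des.\ Codes Cryptogr.} 4 (1994), 83--95.

\bibitem{kapre}
S.~Kapre, Duality can increase the complexity of perfect secret sharing,
arXiv:2612.42440.

\bibitem{khazaei}
S.~Khazaei, Rank measures and exponential lower bounds for multilinear secret
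sharing, Cryptology ePrint Archive, Paper 2026/1769.

\bibitem{caching}
M.~A.~Maddah-Ali and U.~Niesen, Fundamental limits of caching, {\it IEEE
Trans.\ Inform.\ Theory} 60 (2014), 2856--2867.

\bibitem{minimal34}
J.~Mart\'{\i}-Farr\'e and C.~Padr\'o, Secret sharing schemes with three or
four minimal qualified subsets, {\it Des.\ Codes Cryptogr.} 34 (2005),
17--34.

\bibitem{polymatroids}
J.~Mart\'{\i}-Farr\'e and C.~Padr\'o, On secret sharing schemes, matroids and
polymatroids, {\it J.\ Math.\ Cryptol.} 4 (2010), 95--120.

\bibitem{minimal4}
J.~Mart\'{\i}-Farr\'e, C.~Padr\'o and L.~V\'azquez, Optimal complexity of
secret sharing schemes with four minimal qualified subsets, {\it Des.\ Codes
Cryptogr.} 61 (2011), 167--186.

\bibitem{multiaccess}
P.~N.~Muralidhar, D.~Katyal and B.~S.~Rajan, Maddah-Ali--Niesen scheme for
multi-access coded caching, {\it Proc.\ IEEE Information Theory Workshop
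2021}.

\bibitem{peng}
X.~Peng, Perfect secret sharing at the almost-entropic optimum, preprint,
Hexagon 2612.02757, 2026.

\bibitem{retrieval}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti and G.~Caire, On the optimal load-memory
tradeoff of cache-aided scalar linear function retrieval, {\it IEEE Trans.\
Inform.\ Theory} 67 (2021).

\bibitem{williamson}
C.~Williamson, Secret sharing at the Shannon ceiling, arXiv:2608.17047.

\bibitem{zyablov}
V.~V.~Zyablov and M.~S.~Pinsker, List concatenated decoding, {\it Problems
Inform.\ Transmission} 17 (1981).

\end{thebibliography}

\end{document}
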